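# Kernel estimators can lose $d/2$ derivatives on a bounded domain

Claude

*Autonomous unpublished manuscript*

**Abstract:** Boundary-corrected kernel estimators attain the $\mathbb L_2$ rate $n^{-\gamma/(2\gamma+d)}$ over Hölder balls when the domain satisfies a cone condition. We show that no boundary correction achieves this on all domains, even among those on which this rate is still minimax. For every $d\ge2$ and $\gamma>1$ we construct a bounded, simply connected domain with slits on which bounded Hölder densities can be estimated at the classical rate, while every linear estimator is slower by a power of $n$. The Hölder condition is imposed on the domain only. If $\gamma>d/2$, the best linear rate is exactly that of smoothness $\gamma-d/2$, and no bounded domain with the classical minimax rate gives a larger loss. If $1<\gamma\le d/2$, the linear exponent can be made arbitrarily small. The lower bounds hold for independent observations. The upper bounds hold for geometrically β-mixing processes with bounded bivariate densities.

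**MSC 2020 subject classifications:** Primary 62G07; secondary 62C20, 41A46.

**Keywords and phrases:** Density estimation, bounded domain, linear estimators, minimax lower bounds, mixing processes.

## 1. Introduction

We consider the estimation, in $\mathbb L_2$ risk, of a Hölder density supported by a known bounded domain $\mathcal D\subset\mathbb R^d$. The usual way to deal with the boundary is to modify a kernel estimator near it. Our objective is to determine whether some such modification is always minimax and, if not, how much can be lost.

Many corrections are available, including reflection (Schuster, 1985), beta kernels (Chen, 1999) and multivariate boundary kernels (Müller and Stadtmüller, 1999). Bertin, El Kolei and Klutchnikoff (2019) obtained adaptive integrated rates on the hypercube. Our starting point is the work of Bertin, Klutchnikoff, León and Prieur (2020). Their Assumption 5 is a cone condition: each point of $\mathcal D$ must be the corner of a parallelepiped contained in $\mathcal D$, with a shape taken from a finite list. Under this condition, and for geometrically β-mixing data, they select among $O(\log n)$ kernel estimators and reach the rate $n^{-\gamma/(2\gamma+d)}$ for every smoothness $\gamma$.

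For the pointwise risk, Bertin, Klutchnikoff and Ouimet (2025) and Bertin and Klutchnikoff (2026) treat singular domains by local polynomials. The latter paper shows that scalar bandwidths with bounded degrees can be suboptimal at an exponential cusp, where anisotropic bandwidths restore optimality. All these estimators are linear once their tuning parameters are fixed.

Linear estimators are known to be suboptimal on $\ell_1$ balls (Donoho, Liu and MacGibbon, 1990) and on spatially inhomogeneous Besov classes (Donoho et al., 1996). Hölder balls are the standard example on which they are optimal. Moreover, in Gaussian models, Juditsky and Nemirovski (2018) prove that they are optimal up to a logarithmic factor on symmetric polytopes with polynomially many faces. To our knowledge, the shape of the domain has not previously been shown to make all linear estimators suboptimal on a Hölder ball.

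Our main contribution is a family of slit domains $\mathcal D_s$, $s>0$, in every dimension $d\ge2$. We use the class of bounded Hölder densities of Bertin et al. (2020). For every $\gamma>1$, the minimax rate on $\mathcal D_s$ is that of smoothness $\gamma\wedge(s+d/2)$, whereas the best linear rate is that of smoothness $\gamma\wedge s$. For instance, when $d=2$, $\gamma=2$ and $s=1$, these rates are $n^{-1/3}$ and $n^{-1/4}$. When $s<\gamma$, choosing one of polynomially many linear estimators from the data gains at most a logarithmic factor. We also prove that the gap of $d/2$ derivatives is the largest possible.

The construction uses branches of the argument function. On a domain that winds many times around a hole, a small multiple of such a branch can be close to a step function while all its derivatives are small. We arrange for the resulting step functions to be Walsh functions. The bound on the density, applied on exponentially many tiny rectangles, then confines their coefficients to an $\ell_1$ ball.

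Section 2 gives the framework and the domains. The estimators are defined in Section 3 and the results are stated in Section 4. Section 5 contains the proofs. A geometric lemma is proved in Appendix A, and Appendix B recalls two inequalities.

## 2. Statistical framework

A *domain* is a nonempty bounded open connected set $\mathcal D\subset\mathbb R^d$. We write $f_0=1/|\mathcal D|$ for its uniform density. We observe $X_1,\dots,X_n$ from a strictly stationary process with marginal density $f$ on $\mathcal D$.

### 2.1. Assumptions on the law of the process

Let $\gamma,L>0$ and let $m$ be the largest integer strictly smaller than $\gamma$. As in Bertin et al. (2020), $\mathcal H_{\mathcal D}(\gamma,L)$ is the set of $f\in C^m(\mathcal D)$ such that
$$\sum_{|\alpha|=m}|D^\alpha f(x)-D^\alpha f(x')|\le L|x-x'|_1^{\gamma-m},\qquad x,x'\in\mathcal D .$$
We fix $f_\infty\ge2f_0$ and denote by $\mathbb F$ the set of probability densities in $\mathcal H_{\mathcal D}(\gamma,L)$ that are bounded by $f_\infty$. The upper bounds use the two dependence assumptions of that paper.

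**Assumption 1.** *The β-mixing coefficients satisfy $\beta(k)\le c_\beta\rho^k$ for all $k\ge1$, where $0<\rho<1$.*

**Assumption 2.** *For all $k\ge1$, the pair $(X_1,X_{k+1})$ has a density $f_{1,k+1}$ bounded by a constant $f_\infty'$.*

Independent observations with $f\in\mathbb F$ satisfy both. The letters $c$ and $C$ denote positive constants that may depend on the domain and on $\gamma,L,f_\infty,c_\beta,\rho,f'_\infty$. So may the thresholds implicit in "large enough".

### 2.2. Geometry of the domain

Fix $d\ge2$ and $s>0$. We first work in the plane. For $j\ge1$, set
$$v_j=2^{-2p-1}\ \text{ if } 2^p\le j<2^{p+1},\qquad a_j=2^{-js/d},\qquad b_j=\lceil\sqrt{v_j}/a_j\rceil,\qquad \varepsilon_j=4^{-j^2}.$$
Then $\sum_jv_j=1$, $v_j\ge1/(2j^2)$ and
$$\sqrt{v_j}/a_j\le b_j\le C\sqrt{v_j}/a_j. \tag{1}$$
Let $I_1,I_2,\dots$ be consecutive open intervals of lengths $v_1,v_2,\dots$, starting at $0$. They are dyadic intervals. Define
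$$Q=(0,1)^2,\qquad S_j=I_j\times(0,1),\qquad \Omega_j=I_j\times(0,1+\varepsilon_j).$$
On $\Omega_j$, let $y=(x_1-\inf I_j)/v_j\in(0,1)$.

Let $r_i(y)=1-2y_i$, where $y_i$ is the $i$-th binary digit of $y$. Let $\mathcal A_j$ be the set of the $2^j$ subsets of $\{1,\dots,j\}$. For $A\in\mathcal A_j$, define the Walsh function
$$w_{j,A}(x)=\mathbf 1_{S_j}(x)\prod_{i\in A}r_i(y)\prod_{i=j+1}^{2j}r_i(y).$$
The functions $v_j^{-1/2}w_{j,A}$ are orthonormal and have integral zero.

**Rooms and sensors.** Split $I_j$ into $4^j$ equal open intervals. In each such interval $I$, choose $1+2^{2^j}$ disjoint closed intervals of positive length, one of which has length $(1-\varepsilon_j)|I|$. Take their products with $[\varepsilon_j,1-\varepsilon_j]$. Each resulting rectangle receives a label $k\in\mathbb Z^{\mathcal A_j}$.

- The rectangle of width $(1-\varepsilon_j)|I|$ is a *room*. Its label is the constant value of $(w_{j,A})_A$ on it.
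- The other rectangles are *sensors*. Their labels are the vectors $b_j\sigma$, one for each $\sigma\in\{-1,1\}^{\mathcal A_j}$.

The part of $\Omega_j$ outside the rooms has area at most $4\varepsilon_j$.

**Cores.** In $I_j\times(1,1+\varepsilon_j)$, choose closed squares $O_{j,A}$, $A\in\mathcal A_j$, with disjoint projections on the first axis. We call them *cores*. Let $o_{j,A}$ be the centre of $O_{j,A}$, and let $\Lambda_{j,A}$ be the closed half-line going upward from it. Let $\vartheta_{j,A}$ be the branch of $\arg(x-o_{j,A})$ on $\mathbb R^2\setminus\Lambda_{j,A}$ with values in $(-3\pi/2,\pi/2)$.

The next lemma, proved in Appendix A, winds the half-lines around the rooms and sensors without creating crossings.

**Lemma 1.** *Fix $j$. For every large enough integer $T$ there are a compact set $\mathcal K_j\subset\Omega_j$ and a $C^\infty$ diffeomorphism $\tau_j$ of the plane with the following properties. The map $\tau_j$ is the identity outside $\mathcal K_j$ and on all rooms, sensors and cores. For each $A\in\mathcal A_j$, the function $\arg(x-o_{j,A})$ has a continuous branch $\Theta_{j,A}$ on $\mathbb R^2\setminus\tau_j(\Lambda_{j,A})$ such that:*

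*i) $\Theta_{j,A}\circ\tau_j-\vartheta_{j,A}$ extends continuously to the plane;*

*ii) $\Theta_{j,A}=\vartheta_{j,A}$ outside $\mathcal K_j$, and $\Theta_{j,A}=\vartheta_{j,A}+2\pi Tk_A$ on each room or sensor of $\Omega_j$ with label $k$;*

*iii) $|\Theta_{j,A}|\le5\pi b_jT$.*

Outside $O_{j,A}$, the gradient of $\arg(x-o_{j,A})$ agrees with a smooth vector field $G_{j,A}$ on $\mathbb R^2$ whose derivatives of each order are bounded. This field does not depend on $T$. We apply Lemma 1 with an integer $T=T_j$ so large that
$$T_j\ge1/\varepsilon_j\quad\text{and}\quad \|D^\alpha G_{j,A}\|_\infty\le T_j\ \text{ for all } |\alpha|\le j,\ A\in\mathcal A_j. \tag{2}$$
Let $\tau$ be equal to $\tau_j$ on each $\Omega_j$ and to the identity elsewhere. It is a diffeomorphism of the half-plane $\{x_1<1\}$. Define
$$\Omega=\Big(Q\cup\bigcup_j\Omega_j\Big)\setminus\bigcup_{j,A}O_{j,A},\qquad \mathcal G=\Omega\setminus\bigcup_{j,A}\Lambda_{j,A},$$
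$$\mathcal D_s=\tau(\mathcal G)=\Omega\setminus\bigcup_{j,A}\tau(\Lambda_{j,A}).$$
The set $\mathcal G$ is bounded, open and connected, and its complement is connected. Hence $\mathcal G$ and $\mathcal D_s$ are simply connected domains. They differ by a null set, and $1\le|\mathcal D_s|\le2$.

On $\mathcal D_s\cap\mathcal G$ we define the winding numbers
$$\omega_{j,A}=(\Theta_{j,A}-\vartheta_{j,A})/(2\pi).$$
The function $\omega_{j,A}$ is integer valued and locally constant. It vanishes outside $\mathcal K_j$, equals $T_jk_A$ on a room or sensor of $\Omega_j$ with label $k$, and is bounded by $3b_jT_j$.

From now on, each of these planar sets is replaced by its product with $(0,1)^{d-2}$, with the same notation. The functions above depend on $(x_1,x_2)$ only, and $\tau$ fixes the other coordinates.

### 2.3. Framework

The risk of an estimator $\tilde f$ is $R_n(\tilde f,f)=(\mathbf E\|\tilde f-f\|_2^2)^{1/2}$, where the norm is that of $\mathbb L_2(\mathcal D)$. An estimator is *linear* if
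$$\tilde f=\sum_{i=1}^nK_i(X_i)$$
for deterministic measurable maps $K_i:\mathcal D\to\mathbb L_2(\mathcal D)$. These maps may depend on $n$, $\mathcal D$ and $\mathbb F$. This covers kernels of any order whose shape and bandwidth vary deterministically with the point.

For independent observations, define
$$\mathcal R_n(\mathbb F)=\inf_{\tilde f}\sup_{f\in\mathbb F}R_n(\tilde f,f),\qquad \mathcal R_n^{\rm lin}(\mathbb F)=\inf_{\tilde f\text{ linear}}\ \sup_{f\in\mathbb F}R_n(\tilde f,f).$$
We write $\phi_n(t)=n^{-t/(2t+d)}$ for the classical rate of smoothness $t$.

## 3. Statistical procedure

In this section $\mathcal D=\mathcal D_s$ and $\gamma>1$, so that $m\ge1$. We denote by $\mathcal P_k$ the polynomials of total degree at most $k$, and we put $P_ne=n^{-1}\sum_ie(X_i)$.

### 3.1. Family of estimators

The *projection estimator* on a finite-dimensional space $V\subset\mathbb L_2(\mathcal D)$ is $\sum_e(P_ne)e$, where $e$ runs over an orthonormal basis of $V$. It is linear.

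For $\ell\ge1$, let $\mathcal G_\ell=\mathcal G\cap(Q\cup\Omega_1\cup\dots\cup\Omega_\ell)$. Cut this set along the dyadic grid of mesh $2^{-\ell}$. In the region $x_2>1$, cut it also along the $O(2^\ell)$ hyperplanes $x_1=\mathrm{const}$ or $x_2=\mathrm{const}$ that contain a side of $\Omega_j$, a side of $O_{j,A}$, or $\Lambda_{j,A}$, for some $j\le\ell$. Up to a null set, this divides $\mathcal G_\ell$ into $O(2^{\ell d})$ open boxes with sides at most $2^{-\ell}$. The boxes in $Q$ are the dyadic cubes.

Let $V_\ell$ be spanned by:

- the polynomials of degree at most $m$ on each of these boxes, extended by zero;
- the functions $\omega_{j,A}\,p$, with $j\le\ell d$, $A\in\mathcal A_j$ and $p\in\mathcal P_{m-1}$.

Then $\dim V_\ell\le C2^{\ell d}$. We denote by $\hat f_\ell$ the projection estimator on $V_\ell$.

Let $(p_\alpha)$ be an orthonormal basis of $\mathcal P_{m-1}$ in $\mathbb L_2((0,1)^d)$. On $S_j$, let $z$ be the fractional part of $2^jy$. Let $\mathcal E_j$ be the family of the $O(2^j)$ functions
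$$v_j^{-1/2}\,w_{j,A}(x)\,p_\alpha(z,x_2,\dots,x_d).$$

**Proposition 2.** *For $\ell$ large enough, the family $\bigcup_{j>\ell d}\mathcal E_j$ is orthonormal and orthogonal to $V_\ell$. Every $f\in\mathbb F$ can be written*
$$f=f_\ell+\sum_{j>\ell d}\sum_{e\in\mathcal E_j}\theta_e\,e+\zeta,$$
*where $f_\ell\in V_\ell$, $\ \sum_{e\in\mathcal E_j}|\theta_e|\le Ca_j$ and $\|\zeta\|_2\le C2^{-\ell\gamma}$.*

### 3.2. Thresholding rule

Let $\mathrm{soft}_\lambda(u)=\mathrm{sign}(u)(|u|-\lambda)_+$. With $j_n=\lceil\frac d{2s}\log_2n\rceil$ and $\lambda_j=(j-\ell d)^2/\sqrt n$, define
$$\hat f^*_\ell=\hat f_\ell+\sum_{\ell d<j\le j_n}\ \sum_{e\in\mathcal E_j}\mathrm{soft}_{\lambda_j}(P_ne)\,e .$$
Letting the threshold grow with the level avoids a logarithmic loss, as in Delyon and Juditsky (1996). Both estimators use the value of $\gamma$.

## 4. Main results

**Theorem 3 (Minimax and linear rates).** *Let $d\ge2$, $s>0$ and $\mathcal D=\mathcal D_s$. For all $\gamma>1$, $L>0$ and $f_\infty\ge2f_0$, as $n\to\infty$,*
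$$\mathcal R_n(\mathbb F)\asymp\phi_n\big(\gamma\wedge(s+d/2)\big),\qquad \mathcal R^{\rm lin}_n(\mathbb F)\asymp\phi_n(\gamma\wedge s).$$
*For suitable $\ell$, the upper bounds are attained by $\hat f^*_\ell$ and $\hat f_\ell$ respectively, uniformly over the processes satisfying Assumptions 1 and 2.*

A bandwidth chosen from the data makes a kernel estimator nonlinear. The next result covers this situation.

**Theorem 4 (Selection rules).** *In the setting of Theorem 3, let the observations be independent. There is $c>0$ such that, for $n$ large enough and any linear estimators $\tilde f_1,\dots,\tilde f_M$ with $\log(2M)\le c\,n^{d/(4s+2d)}$,*
$$\sup_{f\in\mathbb F}\Big(\mathbf E\min_{\nu\le M}\|\tilde f_\nu-f\|_2^2\Big)^{1/2}\ge\frac{c\,\phi_n(s)}{\sqrt{\log(2M)}}.$$

The minimum is inside the expectation. The bound therefore applies to every rule that returns one of the $\tilde f_\nu$, in particular to the joint choice of a kernel and a bandwidth by the Goldenshluger–Lepski method. It does not cover rules that select a different index at each point.

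**Theorem 5 (Largest possible loss).** *Let $\mathcal D\subset\mathbb R^d$ be any domain, and let $\gamma,L>0$ and $f_\infty\ge2f_0$. Suppose that $\mathcal R_n(\mathbb F)=O(\phi_n(t))$ for some $t>d/2$. Then there are projection estimators whose maximal risk over $\mathbb F$ is $O(\phi_n(t-d/2))$ under Assumptions 1 and 2.*

Theorems 3 and 5 give the following statement.

**Corollary 6.** *Let $d\ge2$ and $\gamma>1$, and consider the domains on which $\mathcal R_n(\mathbb F)\asymp n^{-\gamma/(2\gamma+d)}$.*

*i) If $\gamma>d/2$, each of them satisfies $\mathcal R_n^{\rm lin}(\mathbb F)=O(n^{-(2\gamma-d)/(4\gamma)})$. One of them, $\mathcal D_{\gamma-d/2}$, attains this order.*

*ii) If $\gamma\le d/2$, they include $\mathcal D_s$ for every $0<s<\gamma$, and there $\mathcal R_n^{\rm lin}(\mathbb F)\asymp n^{-s/(2s+d)}$.*

**Remark 1.** The conditions $d\ge2$ and $\gamma>1$ are necessary for a gap. If $d=1$, the domain is an interval. If $\gamma\le1$, the histogram on the intersections of $\mathcal D$ with a grid of mesh $h$ has bias $O(h^\gamma)$ and dimension $O(h^{-d})$, so it is minimax on every domain. In particular, on $\mathcal D_s$ with $s<1$, the best linear rate is faster for $\gamma=1$ than for any larger $\gamma$.

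**Remark 2.** Theorems 3 and 4 are unchanged if the derivatives of orders $1,\dots,m$ are also required to be bounded by $L$. Indeed, the densities used in the lower bounds satisfy this requirement after reducing a constant. It does matter that $f$ is not assumed to extend to a Hölder function on $\mathbb R^d$. For restrictions of a Hölder ball of $\mathbb R^d$, piecewise polynomial projections are minimax on every domain.

## 5. Proofs

### 5.1. Technical lemmas

**Lemma 7.** *On any domain, under Assumptions 1 and 2, for $f\in\mathbb F$ and $\|e\|_2=1$,*
$$\operatorname{Var}e(X_1)+2\sum_{k\ge1}|\operatorname{Cov}(e(X_1),e(X_{k+1}))|\le C.$$
*Hence the projection estimator on $V$ has squared risk at most $\operatorname{dist}(f,V)^2+C\dim(V)/n$.*

*Proof.* The function $f_{1,k+1}-f\otimes f$ is bounded by $C$ and has $\mathbb L_1$ norm at most $2\beta(k)$. Its $\mathbb L_2$ norm is therefore at most $C\sqrt{\beta(k)}$. By the Cauchy–Schwarz inequality, this bounds the $k$-th covariance. The variance is at most $f_\infty$. ∎

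The next two lemmas concern $\mathcal D=\mathcal D_s$ and $\gamma>1$. They describe $\mathbb F$ from the inside and from the outside, and are proved in Sections 5.6 and 5.7.

**Lemma 8.** *There is $c_0>0$ with the following property. For each large enough $j$ there are $2^j$ orthonormal functions $\psi_A$, with integral zero, such that $|\theta|_1\le c_0a_j$ implies*
$$f_0+\sum_A\theta_A\psi_A\in\mathbb F\qquad\text{and}\qquad\Big\|\sum_A\theta_A\psi_A\Big\|_\infty\le f_0/4.$$

For a polynomial $p$, let $\|p\|_{(j)}$ be the sum of the absolute values of its coefficients in the variables $(y,x_2,\dots,x_d)$ of $\Omega_j$.

**Lemma 9.** *For every $f\in\mathbb F$ there are $g\in\mathcal H_{\mathcal G}(\gamma,L)$ and polynomials $J_{j,A}\in\mathcal P_{m-1}$ such that*
$$f=g+\sum_{j,A}\omega_{j,A}J_{j,A}\quad\text{on }\mathcal D_s\cap\mathcal G. \tag{3}$$
*For $j$ large enough, the polynomials $\Phi_{j,A}=T_jJ_{j,A}$ satisfy*
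$$\sum_{A\in\mathcal A_j}\|\Phi_{j,A}\|_{(j)}\le C/b_j. \tag{4}$$

### 5.2. Proof of Proposition 2

**Orthogonality.** Different levels have disjoint supports. At level $j$, the product $w_{j,A}w_{j,B}$ equals $\prod_{i\in A\triangle B}r_i(y)$ on $S_j$. It depends only on the first $j$ digits of $y$, which are independent of $z$ under Lebesgue measure. This proves orthonormality.

Let $j>\ell d\ge2m$, and split $I_j$ into $2^j$ equal intervals. Each is dyadic and has length at most $2^{-\ell}$. Fix one of them and fix $x_2,\dots,x_d$. There, the product of an element of $\mathcal E_j$ and an element of $V_\ell$ is $r_1(z)\cdots r_j(z)$ times a polynomial in $z$ of degree at most $2m-1<j$. Since $z=\sum_{i\ge1}2^{-i-1}(1-r_i(z))$, this polynomial is an absolutely convergent combination of products of fewer than $j$ of the $r_i(z)$. The integral in $z$ therefore vanishes.

**Decomposition.** Apply Lemma 9. On each box of $\mathcal G_\ell$, let $\tilde g$ be the Taylor polynomial of $g$ of degree $m$ at the centre. Set $\tilde g=0$ elsewhere. Then $|g-\tilde g|\le C2^{-\ell\gamma}$ almost everywhere on $\mathcal G_\ell$. Define
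$$f_\ell=\tilde g+\sum_{j\le\ell d}\sum_A\omega_{j,A}J_{j,A},\qquad U_j=\sum_Aw_{j,A}\Phi_{j,A}.$$
Then $f=f_\ell+\sum_{j>\ell d}U_j+\zeta$, where
$$\zeta=g-\tilde g+\sum_{j>\ell d}\Big(\sum_A\omega_{j,A}J_{j,A}-U_j\Big).$$

Let $j>\ell$. By (4) and $|\omega_{j,A}|\le3b_jT_j$, both $\sum_A\omega_{j,A}J_{j,A}$ and $U_j$ are bounded by $C$. They vanish outside $\Omega_j$ and coincide on its rooms. By (3), $g$ is also bounded by $C$ on $\mathcal G\cap\Omega_j$. Since $|\mathcal G\setminus\mathcal G_\ell|\le\sum_{j>\ell}\varepsilon_j$, we obtain
$$\|\zeta\|_2\le C2^{-\ell\gamma}+C\Big(\sum_{j>\ell}\varepsilon_j\Big)^{1/2}\le C2^{-\ell\gamma}.$$

**Coefficients of $U_j$.** In the identity
$$y=\sum_{i=1}^j2^{-i-1}(1-r_i(y))+2^{-j}z,$$
the absolute values of the coefficients sum to one. Also $r_i(y)\,w_{j,A}=w_{j,A\triangle\{i\}}$ for $i\le j$. Hence $w_{j,A}\,y^k$ is a combination of the functions $w_{j,B}\,z^{k'}$, $k'\le k$, whose coefficients have absolute sum at most one.

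It follows that $U_j=\sum_{e\in\mathcal E_j}\theta_ee$ with
$$\sum_{e\in\mathcal E_j}|\theta_e|\le C\sqrt{v_j}\sum_A\|\Phi_{j,A}\|_{(j)}\le C\sqrt{v_j}/b_j\le Ca_j,$$
by (4) and (1). ∎

### 5.3. Proof of Theorem 3

**Linear upper bound.** By Proposition 2,
$$\operatorname{dist}(f,V_\ell)\le C2^{-\ell\gamma}+C\sum_{j>\ell d}a_j\le C2^{-\ell(\gamma\wedge s)}.$$
Apply Lemma 7 with $2^\ell\asymp n^{1/(2(\gamma\wedge s)+d)}$.

**Nonlinear upper bound.** Put $t=\gamma\wedge(s+d/2)$ and take $2^\ell\asymp n^{1/(2t+d)}$. For all real $u$ and $\xi$,
$$|\mathrm{soft}_\lambda(u+\xi)-u|\le\min(|u|,2\lambda)+(|\xi|-\lambda)_+ .$$
Indeed, if $|\xi|\le\lambda$, then $\mathrm{soft}_\lambda(u+\xi)$ lies between $0$ and $u$ and within $2\lambda$ of $u$. The general case follows because $\mathrm{soft}_\lambda$ is 1-Lipschitz.

For $e\in\mathcal E_j$ with $\ell d<j\le j_n$, take $u=\langle f,e\rangle=\theta_e+\langle\zeta,e\rangle$ and $\xi_e=P_ne-u$. This gives
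$$|\mathrm{soft}_{\lambda_j}(P_ne)-\langle f,e\rangle|^2\le6\lambda_j|\theta_e|+3\langle\zeta,e\rangle^2+3(|\xi_e|-\lambda_j)_+^2 .$$
We have $\|e\|_\infty\le Cj\le C\log n$. Lemma 7 and Lemma 10 therefore give $\mathbf P(\sqrt n|\xi_e|\ge x)\le2\exp(-cx)$ for $x\ge1$. Consequently
$$\mathbf E(|\xi_e|-\lambda_j)_+^2\le Cn^{-1}\exp\big(-c(j-\ell d)^2\big).$$

The distance from $f$ to the span of $V_\ell$ and these functions $e$ is at most $\|\zeta\|_2+C\sum_{j>j_n}a_j\le\|\zeta\|_2+Cn^{-1/2}$. By orthogonality and Bessel's inequality,
$$R_n^2(\hat f^*_\ell,f)\le C\Big(2^{-2\ell\gamma}+\frac{2^{\ell d}}n+\sum_{j>\ell d}\Big[\lambda_ja_j+\frac{2^j}n\exp\big(-c(j-\ell d)^2\big)\Big]\Big).$$
Summing the series gives
$$R_n^2(\hat f^*_\ell,f)\le C\Big(2^{-2\ell\gamma}+\frac{2^{\ell d}}n+\frac{2^{-\ell s}}{\sqrt n}\Big).$$
Since $n^{-1/2}\asymp2^{-\ell(t+d/2)}$, each term is $O(2^{-2\ell t})=O(\phi_n(t)^2)$.

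**Lower bounds.** The classical bound $\mathcal R_n(\mathbb F)\ge c\phi_n(\gamma)$ holds on every domain. It follows from Assouad's lemma (Tsybakov, 2009, Chapter 2), by adding to $f_0$ smooth bumps of integral zero, width $h\asymp n^{-1/(2\gamma+d)}$ and height $ch^\gamma$ in a fixed cube inside $\mathcal D$.

Next, let $j$ be the smallest integer such that $na_j^2\le N^2$, where $N=2^j$. Then $N\asymp n^{d/(2s+2d)}$. Consider the densities of Lemma 8 with $\theta\in\{0,c_0a_j/N\}^N$. They are bounded below by $3/8$. For neighbouring vertices of this hypercube, the Kullback–Leibler divergence between the laws of the sample is at most $3n(c_0a_j/N)^2\le3c_0^2$. Assouad's lemma gives
$$\mathcal R_n(\mathbb F)^2\ge cN(a_j/N)^2\asymp N/n\asymp\phi_n(s+d/2)^2 .$$

Finally, $\mathcal R_n^{\rm lin}(\mathbb F)\ge\mathcal R_n(\mathbb F)\ge c\phi_n(\gamma)$, and Theorem 4 with $M=1$ gives $\mathcal R_n^{\rm lin}(\mathbb F)\ge c\phi_n(s)$. ∎

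### 5.4. Proof of Theorem 4

**1. Parameters.** Let $j$ be the smallest integer such that $2^j\ge2^{43}n(c_0a_j)^2$. Put $N=2^j$ and $a=c_0a_j$. Then $a\asymp\phi_n(s)$ and $na^2\asymp n^{d/(2s+d)}$. Set
$$k=\lceil\log_2(4M)\rceil,\qquad \Delta=a/\sqrt k,\qquad q=\lceil64n\Delta^2\rceil .$$
If the constant in the condition on $M$ is small enough, then $q\ge5000k$. In particular $q\le128na^2/k$, so that
$$16kq\le2^{-32}N. \tag{5}$$
Let $S$ be a uniformly distributed subset of $\mathcal A_j$ with $k$ elements. With the functions of Lemma 8, define
$$f_S=f_0+\frac ak\sum_{A\in S}\psi_A=f_0(1+u_S).$$
Then $f_S\in\mathbb F$, $|u_S|\le1/4$ and $\|f_S-f_0\|_2=\Delta$.

**2. Representation of the sample.** Let $Y=(Y_i,Y_i')_{i\le n}$ consist of independent uniform points of $\mathcal D$, independent of $S$. Given $(S,Y)$, let $\xi_1,\dots,\xi_n$ be independent signs with means
$$\mu_i=u_S(Y_i)-u_S(Y_i')\in[-1/2,1/2].$$
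Put $X_i=Y_i$ if $\xi_i=1$ and $X_i=Y_i'$ otherwise. Since $u_S$ has integral zero, the $X_i$ are, given $S$, independent with density $f_S$. Moreover $\mathbf E|\mu|_2^2=2n\Delta^2/f_0\le q/16$. Hence
$$\mathbf P(|\mu|_2^2>q/4)\le1/4. \tag{6}$$

Given $Y$, each estimator has the form $\tilde f_\nu=g_\nu+B_\nu\xi$. Here $g_\nu\in\mathbb L_2(\mathcal D)$ and the linear map $B_\nu:\mathbb R^n\to\mathbb L_2(\mathcal D)$ depend on $Y$ only.

Call a singular value of $B_\nu$ *large* if it exceeds $\Delta/(2\sqrt q)$. If there are fewer than $q$ large singular values, let $W_\nu$ be spanned by $g_\nu-f_0$ and the corresponding left singular vectors. Otherwise let $W_\nu=\{0\}$. In both cases $\dim W_\nu\le q$, and $W_\nu$ is independent of $S$.

**3. The signal is far from every $W_\nu$.** Call $A$ *heavy* for $W_\nu$ if the projection of $\psi_A$ on $W_\nu$ has norm larger than $1/(4\sqrt k)$. There are at most $16kq$ heavy indices.

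If $S$ contains at most $k/16$ of them, the projection of $\sum_{A\in S}\psi_A$ has norm at most $\sqrt k/4+k/(4\sqrt k)=\sqrt k/2$. By (5), the opposite event has probability at most $2^k(16kq/N)^{k/16}\le2^{-k}$. Thus, with probability at least $3/4$,
$$\operatorname{dist}(f_S-f_0,W_\nu)\ge\Delta/2\quad\text{for all }\nu\le M. \tag{7}$$

**4. Each estimator fails.** Fix $(S,Y)$ such that (7) holds and $|\mu|_2^2\le q/4$. We claim that, for each $\nu$,
$$\mathbf P\big(\|\tilde f_\nu-f_S\|_2\le\Delta/8\ \big|\ S,Y\big)\le4\exp(-q/256). \tag{8}$$

Suppose first that $B_\nu$ has at least $q$ large singular values. Let $\Pi$ be the orthogonal projection on the span of $q$ corresponding right singular vectors. If the event in (8) contains a point $\xi^0$, then on this event
$$F(\xi):=|\Pi(\xi-\xi^0)|_2\le\frac{2\sqrt q}\Delta\cdot\frac\Delta4=\frac{\sqrt q}2 .$$
The function $F$ is convex and 1-Lipschitz, and $\mathbf EF^2\ge\sum_i\Pi_{ii}\operatorname{Var}\xi_i\ge3q/4$. Integrating Lemma 11 gives $\mathbf E(F-\operatorname{Med}F)^2\le64$. Hence $\operatorname{Med}F\ge\sqrt{3q/4}-8\ge3\sqrt q/4$, and a second use of Lemma 11 gives (8).

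Suppose now that there are fewer than $q$ large singular values. By (7) there is a unit vector $e\perp W_\nu$ with $\langle f_S-f_0,e\rangle\ge\Delta/2$. We have $|B_\nu^*e|_2\le\Delta/(2\sqrt q)$, so $|\langle\mu,B_\nu^*e\rangle|\le\Delta/4$. Therefore
$$\|\tilde f_\nu-f_S\|_2\ge\langle f_S-\tilde f_\nu,e\rangle\ge\Delta/4-\langle\xi-\mu,B_\nu^*e\rangle .$$
By Hoeffding's inequality, the last scalar product reaches $\Delta/8$ with probability at most $\exp(-q/32)$. This proves (8).

**5. Conclusion.** We have $4M\exp(-q/256)\le1/4$. By (6), (7) and (8), with probability at least $1/4$ all $M$ estimators have error at least $\Delta/8$. Hence $\mathbf E\min_\nu\|\tilde f_\nu-f_S\|_2^2\ge\Delta^2/256$ for some value of $S$. ∎

### 5.5. Proof of Theorem 5

We pass from the risk to the entropy by local packings, as in Yang and Barron (1999). We then pass from the entropy to linear approximation by the volume argument of Li and Siegel (2024, Lemma 2.1).

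**Entropy.** The set $\mathbb F'=\{(f+f_0)/2:f\in\mathbb F\}$ is convex, bounded in $\mathbb L_2$ and contained in $\mathbb F$. Its elements are at least $f_0/2$.

Suppose that it contains $M\ge2$ points with mutual distances in $[\epsilon,4\epsilon]$. By hypothesis, for some $n\le C\epsilon^{-(2t+d)/t}$ there is an estimator with maximal risk at most $\epsilon/4$. By Markov's inequality, it identifies each of the $M$ points with error probability at most $1/4$. The Kullback–Leibler divergences between these densities are at most $32\epsilon^2/f_0$. Fano's inequality gives
$$\tfrac34\log M\le\log2+32n\epsilon^2/f_0\le C\epsilon^{-d/t}.$$
So the part of $\mathbb F'$ in any ball of radius $2\epsilon$ is covered by $\exp(C\epsilon^{-d/t})$ balls of radius $\epsilon$. Iterating over dyadic radii shows that the same holds for $\mathbb F'$ itself, with another constant.

**Linear approximation.** For $N\ge1$, let
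$$\delta_N=\inf_{\dim V\le N}\ \sup_{f\in\mathbb F'}\operatorname{dist}(f-f_0,V).$$
If $\delta_N>0$, choose successively $g_1,\dots,g_N\in\mathbb F'-f_0$, each at distance at least $\delta_N/2$ from the span of the preceding ones. The simplex with vertices $0,g_1,\dots,g_N$ lies in $\mathbb F'-f_0$ and has $N$-dimensional volume at least $(\delta_N/2)^N/N!$.

This simplex is covered by $\exp(CN)$ balls of radius $N^{-t/d}$. Each ball meets its span in a set of volume at most $(CN^{-1/2-t/d})^N$. Comparing volumes gives $\delta_N\le CN^{1/2-t/d}$.

Adding the constant functions, we obtain a space of dimension at most $N+1$ that approximates all of $\mathbb F$ within $CN^{-(t-d/2)/d}$. Lemma 7 with $N\asymp n^{d/(2t)}$ concludes the proof. ∎

### 5.6. Proof of Lemma 8

Let $j\ge m$ and $u_A=\Theta_{j,A}/(2\pi T_j)$. This is a smooth function on $\mathcal D_s$, bounded by $3b_j$. Its gradient is the restriction of the globally defined field $G_{j,A}/(2\pi T_j)$. By (2), its derivatives of orders $1,\dots,m$ are restrictions of functions on $\mathbb R^d$ that are bounded and Lipschitz, uniformly in $j$. Since $m\ge1$, it follows that $u_A\in\mathcal H_{\mathcal D_s}(\gamma,C)$.

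By Lemma 1 ii), we have $|u_A-w_{j,A}|\le1/T_j\le\varepsilon_j$ outside $\Omega_j$ and on its rooms. Hence $\|u_A-w_{j,A}\|_2\le Cb_j\sqrt{\varepsilon_j}$. Put
$$\psi^0_A=v_j^{-1/2}\Big(u_A-f_0\int u_A\Big).$$
Subtracting the mean is an orthogonal projection that fixes $w_{j,A}$. By (1),
$$\|\psi_A^0-v_j^{-1/2}w_{j,A}\|_2\le C\sqrt{\varepsilon_j}/a_j=o(2^{-j}).$$
For large $j$, the Gram matrix of $(\psi_A^0)_A$ is therefore $\mathrm{Id}+E$, where the absolute row sums of $E$ are at most $1/2$. By the binomial series, those of $(\mathrm{Id}+E)^{-1/2}$ are at most $\sqrt2$.

The family $\psi=(\mathrm{Id}+E)^{-1/2}\psi^0$ is orthonormal, and its members have integral zero. By (1), each $a_j\psi_A$ is bounded by $C$ and belongs to $\mathcal H_{\mathcal D_s}(\gamma,C)$. The lemma follows for $c_0$ small enough. ∎

### 5.7. Proof of Lemma 9

**1. The jump across a slit is a polynomial.** The derivatives of $f$ of order $m$ are uniformly continuous on $\mathcal D_s$, which is dense in $\Omega$. They therefore extend continuously to $\Omega$.

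Let $\mathcal T_xf\in\mathcal P_{m-1}$ be the Taylor polynomial of $f$ of degree $m-1$ at $x\in\mathcal D_s$. Differentiating with respect to the base point gives
$$\frac{\partial}{\partial x_i}(\mathcal T_xf)(u)=\sum_{|\alpha|=m-1}\partial_iD^\alpha f(x)\,\frac{(u-x)^\alpha}{\alpha!}.$$
Only derivatives of order $m$ appear. Thus $F(x)=\mathcal T_{\tau(x)}f$ defines a $C^1$ map from $\mathcal G$ to $\mathcal P_{m-1}$ whose differential extends continuously to $\Omega$.

The sets $\Lambda_{j,A}\cap\Omega$ are disjoint convex pieces of hyperplanes, and they form a locally finite family in $\Omega$. On each of them, $F$ has limits $F^-$ from the left and $F^+$ from the right, because its differential is locally bounded. Along a segment of this piece, the increments of $F^-$ and of $F^+$ both equal the integral of the extended differential. Hence $F^+-F^-$ is a constant element of $\mathcal P_{m-1}$. Call it $J_{j,A}$.

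**2. Removing the jumps.** Define $g$ on $\mathcal D_s\cap\mathcal G$ by (3), where the sum is locally finite. The $\omega_{j,A}$ are locally constant, so
$$\mathcal T_xg=\mathcal T_xf-\sum_{j,A}\omega_{j,A}(x)J_{j,A},\qquad D^\alpha g=D^\alpha f\ \text{ for }|\alpha|=m .$$
Consider a point of $\tau(\Lambda_{j,A})\cap\mathcal G$. By Lemma 1 i), $\omega_{j,A}$ jumps there by $1$ in the direction in which $\mathcal T_xf$ jumps by $J_{j,A}$. The other winding numbers are constant near this point. So $\mathcal T_xg$ has no jump.

All derivatives of $g$ of order at most $m$ therefore extend continuously across the smooth hypersurfaces $\tau(\Lambda_{j,A})\cap\mathcal G$. Hence $g$ extends to a $C^m$ function on $\mathcal G$. By continuity, it belongs to $\mathcal H_{\mathcal G}(\gamma,L)$.

**3. The function $g$ is bounded on $Q$.** The cube $Q$ is convex and contained in $\mathcal G$. Thus $g$ is within $C$ of a polynomial of degree $m$ on $Q$. On a fixed ball in $S_1\setminus\mathcal K_1$ all winding numbers vanish, so $g=f\in[0,f_\infty]$ there. The polynomial is then bounded by $C$ on this ball, hence on $Q$. So $|g|\le C$ on $Q$.

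**4. The sensors.** Fix $\sigma\in\{-1,1\}^{\mathcal A_j}$ and let $p_\sigma=\sum_A\sigma_A\Phi_{j,A}$. On each sensor with label $b_j\sigma$, identity (3) reads $f-g=b_jp_\sigma$. Hence $|p_\sigma|\le C/b_j$ on these sensors.

There is one such sensor above each of the $4^j$ subintervals of $I_j$. If $4^j\ge4m$, we can thus find $m$ values of $y$, at mutual distance at least $1/(2m)$, at which
$$|p_\sigma|\le C/b_j\qquad\text{for all }(x_2,\dots,x_d)\in[1/4,3/4]^{d-1}.$$
Lagrange interpolation in $y$ extends this bound to all $y\in[0,1]$, with another constant. By equivalence of norms on $\mathcal P_{m-1}$, we get $\|p_\sigma\|_{(j)}\le C/b_j$ for every $\sigma$.

For each monomial, take $\sigma_A$ to be the sign of its coefficient in $\Phi_{j,A}$. Summing the resulting bounds over the monomials gives (4). ∎

## Appendix A: Proof of Lemma 1

We compose powers of Dehn twists (see Farb and Margalit, 2012, Chapter 3). We omit the index $j$ and identify the plane with $\mathbb C$.

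**Step 1: combs.** Fix $A\in\mathcal A$, an integer $1\le q\le b$ and a sign $\pm$. Select the core $O_A$, together with the rooms and sensors whose label satisfies $\pm k_A\ge q$.

The strip $I\times(1-\varepsilon,1)$ lies above the rooms and sensors and below the cores. For each selected rectangle, attach to this strip an open vertical bar that contains the rectangle and is slightly wider than it. This gives a simply connected open set $\mathcal C\subset\Omega_j$. It contains the selected rectangles and meets no other room, sensor or core.

**Step 2: one twist.** Let $H$ be a conformal map from the open unit disc onto $\mathcal C$ with $H(0)=o_A$. Choose $\varrho<\varrho'<1$ such that the selected rectangles lie in $H(\{|u|<\varrho\})$. Let $\eta:[0,1)\to[0,1]$ be smooth, equal to $1$ on $[0,\varrho]$ and to $0$ on $[\varrho',1)$. Define
$$\kappa(H(u))=H(u'),\qquad u'=u\exp\big(\pm2\pi iT\eta(|u|)\big),$$
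and let $\kappa$ be the identity outside $\mathcal C$. This is a smooth diffeomorphism of the plane. It is the identity outside the compact set $H(\{|u|\le\varrho'\})$. Since $T$ is an integer, it is also the identity on every room, sensor and core.

The functions $(H(u)-o_A)/u$ and $H(u)-o_B$, $B\ne A$, are holomorphic and have no zero on the disc. Let $h_A$ and $h_B$ be continuous arguments of these functions. For every $B\in\mathcal A$, put $\delta_B=0$ outside $\mathcal C$ and
$$\delta_B(H(u))=\pm2\pi T\eta(|u|)\mathbf 1_{\{B=A\}}+h_B(u')-h_B(u).$$
Then $\delta_B$ is continuous on the plane and vanishes outside the same compact set. For $x\ne o_B$, it is an argument of $(\kappa(x)-o_B)/(x-o_B)$. It equals $\pm2\pi T\mathbf 1_{\{B=A\}}$ on the selected rectangles and $0$ on the others. Finally,
$$|\delta_B|\le2\pi T\mathbf 1_{\{B=A\}}+2\max_{|u|\le\varrho'}|h_B(u)|,$$
and the last term does not depend on $T$.

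**Step 3: composition.** Let $\tau_j$ be the composition, in any order, of these twists over all $(A,q,\pm)$. Let $\mathcal K_j$ be the union of the corresponding compact sets. To a composition we associate the functions
$$\delta_B^{\kappa\circ\kappa'}=\delta_B^{\kappa}\circ\kappa'+\delta_B^{\kappa'} .$$
This yields a continuous function $\delta_B^{\tau_j}$ that vanishes outside $\mathcal K_j$ and is an argument of $(\tau_j(x)-o_B)/(x-o_B)$ for $x\neq o_B$.

Every twist fixes the rooms and sensors. On one with label $k$, we therefore have
$$\delta_B^{\tau_j}=2\pi T\sum_{q=1}^{b}\big(\mathbf 1_{\{k_B\ge q\}}-\mathbf 1_{\{-k_B\ge q\}}\big)=2\pi Tk_B .$$
Only $2b$ twists involve the core $O_B$. Hence $|\delta_B^{\tau_j}|\le4\pi bT+C_j$, where $C_j$ does not depend on $T$. For $T$ large enough, the branch $\Theta_B=(\vartheta_B+\delta_B^{\tau_j})\circ\tau_j^{-1}$ satisfies i), ii) and iii). ∎

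## Appendix B: Classical lemmas

The first lemma follows from Theorem 2 of Merlevède, Peligrad and Rio (2009). It applies under Assumption 1, because the strong mixing coefficients satisfy $\alpha(k)\le\min(1/4,\beta(k))$.

**Lemma 10.** *Let $(Z_i)$ be a centred stationary sequence with $|Z_i|\le K$ and $\alpha(k)\le\exp(-2c'k)$ for some $c'>0$. Put $v^2=\operatorname{Var}Z_1+2\sum_{k\ge1}|\operatorname{Cov}(Z_1,Z_{k+1})|$. There is $c''>0$, depending only on $c'$, such that for $n\ge2$ and $x>0$,*
$$\mathbf P\Big(\Big|\sum_{i=1}^nZ_i\Big|\ge x\Big)\le2\exp\Big(-\frac{c''x^2}{nv^2+K^2+xK(\log n)^2}\Big).$$

The second is the convex concentration inequality of Talagrand (1996, Theorem 6.6).

**Lemma 11.** *Let $\xi$ have independent coordinates in $[-1,1]$. Let $F:\mathbb R^n\to\mathbb R$ be convex and 1-Lipschitz for the Euclidean norm. Then, for $x>0$,*
$$\mathbf P\big(|F(\xi)-\operatorname{Med}F(\xi)|\ge x\big)\le4\exp(-x^2/16).$$
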